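\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Win}{W_{\mathrm{in}}}
\newcommand{\Wout}{W_{\mathrm{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On Dominance and Attracting Tori in\\ Trained Nonlinear Reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reservoir computer is fitted in open loop and run in closed loop, and nothing in the fit asks the learned motion to be stable. We prove that ridge regression on noise-free data can make it stable for every finite sum of sinusoids, even from a scalar observation. The reservoir is wide, has independent Gaussian weights with gain close to one, and uses the identity plus a small periodic term as its activation. Training makes it globally differentially $q$-dominant, where $q$ is the number of Fourier modes of the signal. On the dominant manifold we derive an explicit normal form that depends on the data only through their power spectrum. A sum-of-squares identity shows that the relative phases of the modes always lock. The amplitudes can be unstable, but they are stable for every signal once the input scale is large. The forecast then converges to an attracting limit cycle or torus that reproduces the signal. We also show that for saturating activations such as $\tanh$, low-dimensional global dominance is limited to the number of input channels, and that training attains this limit.
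\end{abstract}

\section{Introduction}

Why a trained recurrent network keeps generating the signal it was taught is a basic question in Reservoir Computing (RC) \cite{Jaeger2001,Maass2002,Sussillo2009}. Regression constrains the readout only along the training trajectory, whereas the stability of the closed loop depends on the readout next to that trajectory. A perfect fit may therefore give an unstable predictor \cite{Lu2018,Saqib2026}, and noise has been added during training as a remedy since the first experiments on periodic patterns \cite{Jaeger2001}.

Kaplan, Padoan, and Bizyaeva \cite{Kaplan2026} approached this question through dominance theory \cite{Forni2019}. They proved that training a linear reservoir places its dominant eigenvalues on the imaginary axis, and they left open when training induces dominance in a nonlinear reservoir. The nonlinear case is essential. In a linear reservoir every amplitude and every phase is neutral, so the learned signal is never an attractor.

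We answer the question for a class of unstructured random reservoirs, and we determine the dynamics that training creates. Our main result, Theorem~\ref{thm:main}, applies to any zero-mean signal with $q$ Fourier modes built from $m$ independent frequencies. With suitable scalar hyperparameters, ridge regression turns a contracting reservoir into a globally $q$-dominant one. Its dominant manifold contains an attracting $m$-dimensional torus that reproduces the signal to any prescribed accuracy, and the forecast converges to this torus. No training noise is needed, and there is no restriction on the amplitudes, phases, or resonances of the signal. The mechanism is an identity, Lemma~\ref{lem:phase}, by which each resonance among the frequencies contributes a nonnegative square to the dissipation.

Section~\ref{sec:background} recalls the model and the notion of dominance. Section~\ref{sec:sat} treats saturating activations, and explains why global dominance from scalar data calls for a different activation. Section~\ref{sec:nf} analyzes a normal form, and Section~\ref{sec:main} proves that trained reservoirs follow it. Section~\ref{sec:discussion} discusses the scope of the results.

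\section{Background}\label{sec:background}

\subsection{Notation and Preliminaries}

On the reservoir space $\R^n$ and its complexification we write $\ip{x}{y}=x^\top y/n$ and $\|x\|^2=\ip{\bar x}{x}$. On spaces whose dimension does not depend on $n$, $|\cdot|$ is the Euclidean norm. Linear maps carry the induced operator norms. The entrywise product is $\odot$, and $\mathbf 1$ is a vector of ones. Integrals over $\T^m=(\R/2\pi\Z)^m$ use the uniform probability measure. A symmetric matrix has inertia $(p,0,n-p)$ if it has $p$ negative and $n-p$ positive eigenvalues. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$.

\subsection{Reservoir Computing}

We use the model of \cite{Kaplan2026},
\begin{equation}\label{eq:open}
\dot r=\gamma\big(-r+f(Wr+\sigma)+\Win u\big),\qquad r(0)=0,
\end{equation}
with state $r\in\R^n$, input $u\in\R^d$, rate $\gamma>0$, and a smooth activation $f$ applied entrywise. The readout is computed by ridge regression with parameter $\beta>0$,
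\begin{equation}\label{eq:ridge}
\Wout=C_{ur}(C_{rr}+\beta I)^{-1},\qquad
C_{ur}=\frac1T\int_0^T ur^\top dt,\qquad C_{rr}=\frac1T\int_0^T rr^\top dt .
\end{equation}
The forecast is the output $\Wout r$ of the trained reservoir
\begin{equation}\label{eq:closed}
\dot r=\gamma\big(-r+f(Wr+\sigma)+\Win\Wout r\big),
\end{equation}
started from the last training state $r(T)$.

\subsection{$p$-Dominance and Normal Hyperbolicity}

\begin{definition}[differential $p$-dominance \cite{Forni2019}]
A smooth system on $\R^n$ with Jacobian $J(r)$ is strictly $p$-dominant with rate $\lambda\ge0$ if, for some constant symmetric $P$ of inertia $(p,0,n-p)$ and some $\varepsilon_0>0$,
\begin{equation}\label{eq:lmi}
J(r)^\top P+PJ(r)+2\lambda P\preceq-\varepsilon_0 I\qquad\text{for all } r\in\R^n .
\end{equation}
\end{definition}

If a matrix $J$ satisfies \eqref{eq:lmi}, then $J+\lambda I$ has $p$ eigenvalues in the open right half-plane and $n-p$ in the open left half-plane \cite[Prop.~1]{Forni2019}. If $p\le1$, all bounded solutions converge to equilibria \cite[Cor.~1]{Forni2019}.

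We also use the persistence theorem \cite[Thm.~4.1]{HPS1977}. Let a $C^1$ diffeomorphism have a compact normally hyperbolic invariant manifold. Then every diffeomorphism that is sufficiently $C^1$-close to it near this manifold has a $C^1$-close normally hyperbolic invariant manifold, with the same number of unstable normal directions. The new manifold is the largest invariant set in a fixed neighborhood. If there are no unstable directions, it attracts a fixed neighborhood exponentially.

\section{Dominance of Saturating Reservoirs}\label{sec:sat}

We begin with activations such as $\tanh$, for which \eqref{eq:lmi} was proposed in \cite{Kaplan2026}. Here the number of input channels controls the degree of dominance.

\begin{theorem}[Saturation limits dominance]\label{thm:sat}
Let $d<n$.

1) Suppose that $W$ is invertible and $\inf|f'|=0$. If \eqref{eq:closed} is strictly $p$-dominant for some $\Wout$, then $p\le d$ or $p\ge n-d$.

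2) Suppose that $f$ is bounded, $|f'|\le1$, and $\|W\|<1/2$. Let $u\in L^2([0,T];\R^d)$ satisfy $C_{uu}=T^{-1}\int_0^Tuu^\top dt\succ0$. Take $\Win=aV$ with $V^\top V=I_d$, and $\beta=a^2\beta_0$. If $\beta_0$ is small enough, and then $a$ and $\gamma$ are large enough, the trained reservoir is strictly $d$-dominant with rate $\gamma/2$.
\end{theorem}

\begin{proof}
The Jacobian is $J(r)=\gamma(-I+\Lambda W+\Win\Wout)$, where $\Lambda=\operatorname{diag}f'(Wr+\sigma)$.

1) Choose $x_j\in\R$ with $f'(x_j)\to0$, and $r_j$ with $Wr_j+\sigma=x_j\mathbf 1$. In the limit, $J_\infty=\gamma(-I+\Win\Wout)$ satisfies \eqref{eq:lmi}. The matrix $J_\infty+\lambda I$ has the eigenvalue $\lambda-\gamma$ with multiplicity at least $n-d$. Hence either $n-p\ge n-d$ or $p\ge n-d$.

2) By variation of constants, $r/a\to Vu$ in $L^2(0,T)$ as $a,\gamma\to\infty$. Thus $\Win\Wout\to VC_{uu}(C_{uu}+\beta_0I)^{-1}V^\top$, which tends to $VV^\top$ as $\beta_0\to0$. We can therefore make $E=\Win\Wout-VV^\top$ satisfy $\|E\|<1/2-\|W\|$. The matrix $P=I-2VV^\top$ is orthogonal and has inertia $(d,0,n-d)$. Since $J/\gamma+I/2=-P/2+\Lambda W+E$, the left side of \eqref{eq:lmi} is at most $-\gamma(1-2\|W\|-2\|E\|)I$.
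\end{proof}

For $d=1$, part 1) says that a $\tanh$ reservoir with invertible $W$ cannot both sustain an oscillation and satisfy \eqref{eq:lmi} with $p<n-1$. We therefore turn to activations whose slope stays away from zero, namely
\begin{equation}\label{eq:act}
f(x)=x+\eta\,\varphi(x).
\end{equation}
Here $\eta>0$ is small, and $\varphi\not\equiv0$ is any $C^\infty$, $2\pi$-periodic function with zero mean, for instance $\varphi=\sin$. Activations of this form were proposed for periodic data in \cite{Ziyin2020}.

\section{A Normal Form for Trained Reservoirs}\label{sec:nf}

In this section we introduce a $q$-dimensional system and determine the stability of the training signal in it. Section~\ref{sec:main} will show that it describes the slow evolution of the dominant modes.

\begin{assumption}\label{ass:signal}
The signal is $u(t)=h(\nu t)$, where
\[
h(\theta)=\sum_{k\in K}h_ke^{ik\cdot\theta},\qquad h_{-k}=\bar h_k\in\C^d\setminus\{0\}.
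\]
The entries of $\nu\in\R^m$ are rationally independent, and $K=-K\subset\Z^m\setminus\{0\}$ is a set of $q$ elements that generates $\Z^m$.
\end{assumption}

Every nonzero finite sum of sinusoids with zero mean has this form: take for $\nu$ a basis of the group generated by its frequencies. Periodic signals correspond to $m=1$.

Let $\mathcal Z=\{z\in\C^K:z_{-k}=\bar z_k\}\cong\R^q$. A point $z$ represents the output $\sum_kh_kz_k$. Define
\[
(R_\theta z)_k=e^{ik\cdot\theta}z_k,\qquad \chi(\theta)=R_\theta\mathbf 1,\qquad \mathcal T=\chi(\T^m).
\]
The set $\mathcal T$ represents the training signal. It is an embedded torus because $K$ generates $\Z^m$. For an input scale $a>0$, and with $\hat\varphi_l$ the Fourier coefficients of $\varphi$, put
\begin{equation}\label{eq:B}
C_k=a^2|h_k|^2,\qquad
B(x)=\sum_{l\in\Z\setminus\{0\}}|\hat\varphi_l|^2e^{-l^2x/2},\qquad
\kappa_\infty(z,z')=B\Big(\sum_{k\in K}C_k|z_k-z'_k|^2\Big).
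\end{equation}
The function $B$ is smooth on $[0,\infty)$. Let $D(\theta)=2\sum_kC_k(1-\cos k\cdot\theta)$ and $B_k=\int e^{ik\cdot\theta}B(D(\theta))\,d\theta$. The normal form is
\begin{equation}\label{eq:nf}
\frac{dz_k}{d\tau}=F_k(z):=\frac1{C_k}\Big(\int e^{ik\cdot\theta}\kappa_\infty(z,\chi(\theta))\,d\theta-B_kz_k\Big),\qquad k\in K.
\end{equation}
We have $F(R_\theta z)=R_\theta F(z)$ and $F(\mathbf 1)=0$, so $\mathcal T$ consists of equilibria.

\subsection{Phase Locking}

To linearize \eqref{eq:nf} at $\mathbf 1$, write $z_k=1+\xi_k+i\psi_k$, where the amplitudes $\xi_k$ are even in $k$ and the phases $\psi_k$ are odd. Since $D$ is even, the linearization splits into two blocks of size $q/2$:
\begin{align}
C_k(A\xi)_k&=2\int\cos(k\cdot\theta)\,B'(D)\sum_{l\in K}C_l(1-\cos l\cdot\theta)\,\xi_l\,d\theta-B_k\xi_k,\label{eq:A}\\
C_k(A_{\rm ph}\psi)_k&=-2\int\sin(k\cdot\theta)\,B'(D)\sum_{l\in K}C_l\sin(l\cdot\theta)\,\psi_l\,d\theta-B_k\psi_k.\label{eq:Aph}
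\end{align}
Let $C(\theta)=\sum_kC_ke^{ik\cdot\theta}$, so that $D(\theta)=2C(0)-2C(\theta)$. Expanding the exponentials in \eqref{eq:B} gives the absolutely convergent series
\begin{equation}\label{eq:series}
B(D)=\sum_{j\ge0}b_jC(\theta)^j,\qquad
-2B'(D)=\sum_{j\ge1}jb_jC(\theta)^{j-1},\qquad
b_j=\sum_{l\ne0}|\hat\varphi_l|^2e^{-l^2C(0)}\frac{l^{2j}}{j!}>0.
\end{equation}
A \emph{resonance} of order $j$ is a tuple $(k_0,\dots,k_j)\in K^{j+1}$ with zero sum. We denote the set of these tuples by $\mathcal R_j$.

\begin{lemma}[Phase-locking identity]\label{lem:phase}
The block $A_{\rm ph}$ is self-adjoint for the inner product $\sum_kC_k^2\psi_k\psi_k'$, and
\begin{equation}\label{eq:sos}
\sum_kC_k^2\psi_k(A_{\rm ph}\psi)_k
=-\sum_{j\ge1}\frac{b_j}{j+1}\sum_{\mathcal R_j}C_{k_0}\cdots C_{k_j}\,(\psi_{k_0}+\dots+\psi_{k_j})^2 .
\end{equation}
Its kernel is the tangent space of $\mathcal T$, and all its other eigenvalues are negative.
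\end{lemma}

\begin{proof}
Self-adjointness is immediate from \eqref{eq:Aph}. Since $\psi$ is odd, $\sum_lC_l\psi_le^{il\cdot\theta}=i\sum_lC_l\psi_l\sin(l\cdot\theta)$. By \eqref{eq:series}, the left side of \eqref{eq:sos} therefore equals
\[
2\int B'(D)\Big(\sum_lC_l\psi_le^{il\cdot\theta}\Big)^2d\theta-\sum_kC_kB_k\psi_k^2
=-\sum_{j\ge1}b_j\sum_{\mathcal R_j}C_{k_0}\cdots C_{k_j}\big(j\psi_{k_0}\psi_{k_1}+\psi_{k_0}^2\big).
\]
There is no term with $j=0$ because $0\notin K$. Averaging over the permutations of $(k_0,\dots,k_j)$ gives \eqref{eq:sos}.

All weights in \eqref{eq:sos} are positive. Hence $\psi$ lies in the kernel exactly when it sums to zero over every resonance. This means that $k\mapsto\psi_k$ extends to a homomorphism $\Z^m\to\R$, that is, $\psi_k=k\cdot\vartheta$ for some $\vartheta\in\R^m$. These are the tangent vectors of $\mathcal T$ at $\mathbf 1$.
\end{proof}

\subsection{Stability of the Amplitudes}

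By Lemma~\ref{lem:phase}, the stability of $\mathcal T$ is decided by the amplitude block $A$.

\begin{theorem}[Stability at large input scale]\label{thm:amp}
For every signal satisfying Assumption~\ref{ass:signal} and every $\varphi$ as in \eqref{eq:act}, there is $a_0$ such that $A$ is Hurwitz for all $a\ge a_0$.
\end{theorem}

\begin{proof}
Let $S=\sum_{k}|h_k|^2kk^\top\succ0$. As $a\to\infty$, $D(x/a)\to x^\top Sx$. Since $K$ generates $\Z^m$, the only zero of $D$ on $[-\pi,\pi]^m$ is $\theta=0$. Hence $D(\theta)\ge ca^2|\theta|^2$ there, with $c>0$ independent of $a$. Both $B(x)$ and $|B'(x)|$ are bounded by a multiple of $e^{-x/2}$. Substituting $\theta=x/a$ and using dominated convergence, we get
\[
a^mB_k\to Z:=(2\pi)^{-m}\int_{\R^m}B(x^\top Sx)\,dx>0
\]
and
\[
2a^m\int\cos(k\cdot\theta)B'(D)\,C_l(1-\cos l\cdot\theta)\,d\theta
\to\frac{|h_l|^2}{(2\pi)^m}\int_{\R^m}B'(x^\top Sx)(l\cdot x)^2dx=-Zw_l ,
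\]
where $w_l=\tfrac12|h_l|^2\,l^\top S^{-1}l>0$. The last equality is an integration by parts, based on $2B'(x^\top Sx)\,x=S^{-1}\nabla_x B(x^\top Sx)$. Consequently $a^{m+2}A\to A_\infty$, where
\[
(A_\infty\xi)_k=-\frac{Z}{|h_k|^2}\Big(\xi_k+\sum_lw_l\xi_l\Big).
\]
For $\xi\neq0$,
\begin{equation}\label{eq:lyap}
\sum_kw_k|h_k|^2\,\xi_k(A_\infty\xi)_k=-Z\sum_kw_k\xi_k^2-Z\Big(\sum_kw_k\xi_k\Big)^2<0 .
\end{equation}
Thus $A_\infty$ is Hurwitz, and so is $A$ for large $a$.
\end{proof}

Some condition on the input scale is necessary.

\textit{Example (a periodic signal that is unstable at small scale).}
Let $u(t)=\cos t+\cos2t+\cos5t+\cos10t$, so that $K=\pm\{1,2,5,10\}$ and every $C_k$ equals $c=a^2/4$. Insert \eqref{eq:series} into \eqref{eq:A}. The terms with $j\le1$ contribute zero, and those with $j\ge3$ contribute $O(c^3)$. As $a\to0$, $b_2$ has a positive limit and $A/(b_2c)\to A_0$, where
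\[
(A_0\xi)_k=\sum_{l,l'\in K,\ l+l'=k}(\xi_l+\xi_{l'}-\xi_k)-2\sum_{l\in K}\xi_l .
\]
On the invariant subspaces $(\xi_5,\xi_{10})=-(\xi_1,\xi_2)$ and $(\xi_5,\xi_{10})=(\xi_1,\xi_2)$, the matrix $A_0$ acts as
\[
\begin{pmatrix}0&2\\2&-1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}-8&-6\\-6&-9\end{pmatrix},
\]
respectively. For small $a$, the matrix $A$ therefore has one unstable and three stable eigenvalues.

\section{Dominant Manifolds in Trained Nonlinear Reservoirs}\label{sec:main}

We now show that training produces \eqref{eq:nf} in a large random network.

\begin{assumption}\label{ass:res}
The activation is \eqref{eq:act}, $\gamma>1$, and
\[
\varepsilon=\gamma^{-3/2},\qquad g=\sqrt{1-\varepsilon},\qquad \beta=n\beta_0\eta^2/\varepsilon .
\]
All entries of $W$, $\Win$, and $\sigma$ are independent. Those of $W$ are $\mathcal N(0,g^2/n)$, and those of $\Win$ are $\mathcal N(0,a^2\varepsilon)$. Each bias is the sum of two independent uniform variables on $[-\pi,\pi]$.
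\end{assumption}

With this scaling, the neurons are fast compared with the signal while the memory of the network is long. The bias law is the triangular dither of quantization theory \cite{Lipshitz1992}. Its characteristic function has double zeros at the nonzero integers. Hence $\sigma_1$ is uniform modulo $2\pi$, and
\begin{equation}\label{eq:dither}
\mathbb E\,\varphi^{(j)}(x+\sigma_1)=\mathbb E\,\sigma_1\varphi^{(j)}(x+\sigma_1)=0,\qquad x\in\R,\ j=0,1.
\end{equation}

Until the statement of Theorem~\ref{thm:main}, we measure time in units of $1/\gamma$ and put
\[
\omega=\nu/\gamma,\qquad \omega_k=k\cdot\omega,\qquad J_0=-I+W,\qquad \lambda=(1-g)/4 .
\]
The parameters $a,\beta_0,\gamma$ are fixed, with $\gamma$ large. A bound $O(\eta^j)$ holds w.h.p.\ for each fixed small $\eta$, with a deterministic constant that is independent of $n$ and $\eta$. We write $x\simeq y$ if $x-y\to0$ in probability as $n\to\infty$ at fixed $\eta$, uniformly in the remaining variables. Such a difference is $O(\eta^j)$ for every $j$. Limits as $\gamma\to\infty$ are taken at fixed $a$ and $\beta_0$, and only for deterministic quantities that do not involve $n$ or $\eta$.

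By \cite{BaiYin1986}, for each fixed $j$ and $c>0$ we have $\|W^j\|\le(j+1)g^j+c$ w.h.p. Since $g<1-3\lambda$, submultiplicativity yields
\begin{equation}\label{eq:powers}
\|W^j\|=O\big((1-3\lambda)^j\big),\qquad \|e^{J_0t}\|=O(e^{-3\lambda t}),
\end{equation}
uniformly in $j\ge0$ and $t\ge0$. Let $r_*=(I-W)^{-1}\sigma$. In the variable $x=r-r_*$, the reservoir driven by an input $v$ reads
\begin{equation}\label{eq:x}
\dot x=J_0x+\eta N(x)+\Win v,\qquad N(x)=\varphi\big(W(x+r_*)+\sigma\big).
\end{equation}
The map $N$ and its derivative $\partial N(x)y=\varphi'(W(x+r_*)+\sigma)\odot Wy$ have norm $O(1)$, uniformly in $x$.

\subsection{Geometry of a Wide Reservoir}

A \emph{program vector} is built from $\sigma$ and the columns of $\Win$ in finitely many steps that do not depend on $n$. Each step multiplies a previous vector by $W$, or applies a continuous function of polynomial growth entrywise to several previous vectors.

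We use the following form of \cite[Thm.~5.4]{Yang2019}, in which $\sigma$ is represented as a function of a Gaussian vector. For program vectors $x^1,\dots,x^s$, the products $\ip{x^j}{x^l}$ converge to constants. The average of any test function of polynomial growth over the rows of $(\sigma,\Win,Wx^1,\dots,Wx^s)$ converges to its expectation under a limit law. In this law the first two entries keep their original distribution. The remaining entries $(Z^1,\dots,Z^s)$ are independent of them, and are centered Gaussian with covariance $g^2\lim\ip{x^j}{x^l}$.

Closed-loop trajectories are not program vectors, so we need a uniform version. Call a random subset of $\R^n$, defined for each $n$, \emph{tame} if for every $c>0$ there are finitely many program vectors whose $c$-neighborhoods cover it w.h.p.

\begin{lemma}[Orthogonality of responses]\label{lem:wide}
The following hold for small $\eta$.

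1) Consider all solutions on $t\le0$ of \eqref{eq:x} and of its variational equation $\dot y=J_0y+\eta\,\partial N(x)y+\Win v'$ such that $v,v',x,y$ are bounded by a fixed multiple of $e^{\lambda|t|}$. Their values on any bounded time interval form a tame set.

2) Let $x,x',y$ range over a tame set, and consider three types of vectors: the bias $\sigma$; the columns of $\Win$; and the vectors $N(x)$ and $\partial N(x)y$. For any two such vectors $e,e'$ and fixed $j,l\ge0$,
\begin{equation}\label{eq:orth}
\ip{W^je}{W^le'}\simeq\delta_{jl}\,g^{2j}\ip{e}{e'},
\end{equation}
and $\ip{e}{e'}\simeq0$ if their types differ. Moreover,
\begin{gather}
\ip{N(x)}{N(x')}\simeq B(g^2\|x-x'\|^2),\qquad
\ip{\partial N(x)y}{N(x')}\simeq2g^2B'(g^2\|x-x'\|^2)\ip{x-x'}{y},\label{eq:NN}\\
\|\partial N(x)y-\partial N(x')y\|\le\sqrt3\,\sup|\varphi''|\;\|x-x'\|\,\|y\|+o_n,\qquad o_n\simeq0.\label{eq:lip}
\end{gather}
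\end{lemma}

\begin{proof}
Tame sets are bounded w.h.p. By their definition, tameness is preserved by sums, bounded scalar multiples, multiplication by $W$, entrywise Lipschitz maps, closed convex hulls, and uniform approximation. It is also preserved by the product $\varphi'(x)\odot y$, because
\begin{equation}\label{eq:holder}
\|\varphi'(x)\odot y-\varphi'(\tilde x)\odot\tilde y\|\le c\,\|y-\tilde y\|+c\,\|x-\tilde x\|^{1/2}\|\tilde y\odot\tilde y\|^{1/2},
\end{equation}
with $c$ depending only on $\varphi$. Here one first chooses the program vectors $\tilde y$, whose fourth moments converge, and then the program vectors $\tilde x$.

Next, consider curves $y(s)$, $s\ge0$, that are bounded by a fixed multiple of $e^{\lambda s}$ and whose values on bounded intervals are tame. The integrals $\int_0^\infty e^{J_0s}y(s)\,ds$ are tame. Indeed, by \eqref{eq:powers}, the integral and the series $e^{J_0s}=e^{-s}\sum_js^jW^j/j!$ can be truncated with uniformly small error. In particular, $r_*$ is tame.

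1) The solutions in question satisfy
\begin{equation}\label{eq:voc}
x(t)=\int_0^\infty e^{J_0s}\Win v(t-s)\,ds+\eta\int_0^\infty e^{J_0s}N(x(t-s))\,ds .
\end{equation}
The right side is a contraction with constant $O(\eta)$ in the norm $\sup_{t\le0}e^{\lambda t}\|x(t)\|$. Each Picard iterate is tame on bounded intervals, and the iterates converge uniformly over the inputs. Hence $x$ is tame. The same argument then applies to $y$.

2) By \eqref{eq:holder} and the covering property, it suffices to treat the case in which $x+r_*$, $x'+r_*$, and $y$ are program vectors. For program vectors $\tilde x,\tilde y$, the limit law gives $\ip{W\tilde x}{W\tilde y}\simeq g^2\ip{\tilde x}{\tilde y}$. It also gives $\ip{e}{W\tilde x}\simeq0$, by independence for the first two types and by \eqref{eq:dither} for the third. These two facts imply \eqref{eq:orth}. Vectors of different types are orthogonal in the limit, again by independence and \eqref{eq:dither}. For centered jointly Gaussian $Z,Z',Y$ independent of $\sigma_1$,
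\[
\mathbb E\,\varphi(Z+\sigma_1)\varphi(Z'+\sigma_1)=\sum_l|\hat\varphi_l|^2\,\mathbb E\,e^{il(Z-Z')}=B\big(\operatorname{Var}(Z-Z')\big).
\]
This identity and its derivative along $Z+tY$ give \eqref{eq:NN}. Finally, \eqref{eq:lip} follows from $\mathbb E(Z-Z')^2Y^2\le3\operatorname{Var}(Z-Z')\operatorname{Var}Y$.
\end{proof}

By the same truncation, \eqref{eq:orth} can be applied term by term to exponentials and resolvents of $J_0$. We will repeatedly use the following consequence: $r_*$, integrals of the first kind in \eqref{eq:voc}, and integrals of the second kind are mutually orthogonal in the limit. This remains true with $\partial N(x)y$ in place of $N(x)$.

\subsection{Spectrum of the Linear Part}

Let $v_k=(i\omega_k-J_0)^{-1}\Win h_k$ and $Xz=\sum_kz_kv_k$. Put
\[
\Gamma(s,s')=\frac{\varepsilon}{(1+s)(1+s')-g^2}.
\]
Expanding the resolvents in powers of $W$ and using \eqref{eq:orth}, we get
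\[
\ip{\bar v_l}{v_k}\simeq G_{lk}:=a^2\,\Gamma(-i\omega_l,i\omega_k)\,h_l^*h_k .
\]
Since $\gamma^{-2}\ll\varepsilon\ll\gamma^{-1}$, for all $k,l\in\Z^m$ we have
\begin{equation}\label{eq:diag}
\Gamma(-i\omega_l,i\omega_k)=\frac{\varepsilon}{\varepsilon+i(\omega_k-\omega_l)+\omega_k\omega_l}\longrightarrow\delta_{kl}\qquad(\gamma\to\infty).
\end{equation}
Thus $G\to\operatorname{diag}(C_k)$, and $G\succ0$ for large $\gamma$. Let $W_0$ be the minimum-norm readout satisfying $W_0v_k=h_k$ for all $k\in K$. It is real, and in operator norm
\begin{equation}\label{eq:W0}
W_0\simeq\sum_{l\in K}c_l\ip{\bar v_l}{\cdot\,},\qquad\text{where}\qquad\sum_lc_lG_{lk}=h_k .
\end{equation}
The vectors $c_l\in\C^d$ tend to $h_l/C_l$ as $\gamma\to\infty$. The matrix $J_T=J_0+\Win W_0$ satisfies $J_Tv_k=i\omega_kv_k$. These are the dominant modes of the linear theory \cite{Kaplan2026,HakimKarma2026}. We need bounds for them that are uniform in $n$.

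\begin{lemma}[Uniform spectral splitting]\label{lem:lin}
For large $\gamma$, w.h.p.\ there is a linear map $L:\R^n\to\mathcal Z$ with $\|L\|=O(1)$, $LX=I$, and $L_kJ_T=i\omega_kL_k$, such that $Q=I-XL$ satisfies $\|e^{J_Tt}Q\|=O(e^{-2\lambda t})$ for $t\ge0$. Furthermore,
\begin{equation}\label{eq:L}
L_k=(L_k\Win)\,W_0(i\omega_k-J_0)^{-1},\qquad L_k\Win\simeq\varepsilon\ell_k,
\end{equation}
where the row vector $\ell_k$ is deterministic and tends to $h_k^*/|h_k|^2$ as $\gamma\to\infty$.
\end{lemma}

\begin{proof}
Let $E_n(s)=I_d-W_0(s-J_0)^{-1}\Win$. By \eqref{eq:powers}, \eqref{eq:orth}, and \eqref{eq:W0}, uniformly on $|s+1|\ge1-2\lambda$,
\[
E_n(s)\simeq E(s):=I_d-a^2\sum_{l\in K}\Gamma(-i\omega_l,s)\,c_lh_l^* .
\]
The poles $s_l=-1+g^2/(1-i\omega_l)$ of $E$ are distinct, and their residues have rank at most one. Hence $\det E(s)\prod_l(s-s_l)$ is a monic polynomial of degree $q$. It vanishes at each $i\omega_k$, because $E(i\omega_k)h_k=0$. Therefore
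\[
\det E(s)=\prod_{k\in K}\frac{s-i\omega_k}{s-s_k}.
\]
Now $\det(s-J_T)=\det(s-J_0)\det E_n(s)$. By Rouch\'e's theorem, w.h.p.\ $J_T$ has exactly $q$ eigenvalues in $|s+1|\ge1-2\lambda$, and these are the $i\omega_k$. On the circle $|s+1|=1-2\lambda$ we have $\operatorname{Re}s\le-2\lambda$ and
\[
(s-J_T)^{-1}=(s-J_0)^{-1}+(s-J_0)^{-1}\Win E_n(s)^{-1}W_0(s-J_0)^{-1}=O(1).
\]
Let $Q$ be the spectral projection for the interior of this circle. Contour integration gives the bound on $e^{J_Tt}Q$. The range of $I-Q$ is that of $X$, so $I-Q=XL$ defines $L$, and $\|L\|=O(1)$ because $G\succ0$.

The first formula in \eqref{eq:L} restates $L_kJ_T=i\omega_kL_k$. Multiplying it by $\Win$ and by $v_k$ gives $L_k\Win E_n(i\omega_k)=0$ and $L_k\Win E_n'(i\omega_k)h_k=1$. With $\Pi_k=h_kh_k^*/|h_k|^2$, it follows that
\[
L_k\Win\big[E_n(i\omega_k)+\varepsilon E_n'(i\omega_k)\Pi_k\big]=\varepsilon h_k^*/|h_k|^2 .
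\]
The bracket converges as $n\to\infty$ to the same expression with $E$ in place of $E_n$. By \eqref{eq:diag}, as $\gamma\to\infty$,
\[
E(i\omega_k)\to I_d-\Pi_k,\qquad
\varepsilon E'(i\omega_k)=a^2\sum_l(1-i\omega_l)\,\Gamma(-i\omega_l,i\omega_k)^2c_lh_l^*\to\Pi_k .
\]
The limiting bracket thus tends to $I_d$, which proves the remaining claims.
\end{proof}

\subsection{The Trained Readout}

To leading order, the nonlinear part of the response to a free oscillation of the dominant modes is $\eta Y_0(z)$, where
\[
Y_0(z)=\int_0^\infty e^{J_0s}N(XR_{-\omega s}z)\,ds .
\]

\begin{lemma}[Kernel of the nonlinear response]\label{lem:kernel}
There is a smooth, deterministic, positive semidefinite kernel $\kappa$ such that $\varepsilon\ip{Y_0(z)}{Y_0(z')}\simeq\kappa(z,z')$ on bounded sets, together with the first derivative in $z$. As $\gamma\to\infty$, $\kappa\to\kappa_\infty$ in $C^1$ on bounded sets.
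\end{lemma}

\begin{proof}
Let $\kappa_G(z,z')=B\big(g^2(z-z')^*G(z-z')\big)$. By \eqref{eq:orth} and \eqref{eq:NN}, the first claim holds with
\[
\kappa(z,z')=\int_0^\infty\!\!\int_0^\infty\kappa_G(R_{-\omega s}z,R_{-\omega s'}z')\,\pi(s,s')\,ds\,ds',\qquad
\pi(s,s')=\varepsilon e^{-s-s'}\sum_{j\ge0}\frac{(g^2ss')^j}{(j!)^2}.
\]
The kernel $\kappa$ is positive semidefinite as a limit of Gram kernels. The Laplace transform of $\pi$ is $\Gamma$, and $\Gamma(0,0)=1$, so $\pi$ is a probability density. The law of $(\omega s,\omega s')$ on $\T^m\times\T^m$ has Fourier coefficients $\Gamma(i\omega_k,i\omega_l)$. By \eqref{eq:diag}, it converges weakly as $\gamma\to\infty$ to the uniform law on the diagonal. Also, $\kappa_G\to\kappa_\infty$ in $C^2$ on bounded sets, and $\kappa_\infty(R_\theta z,R_\theta z')=\kappa_\infty(z,z')$. The second claim follows.
\end{proof}

Equation \eqref{eq:voc} is also a contraction in the supremum norm. The signal $h(\theta+\omega t)$ therefore has a unique bounded response $\hat r(\theta+\omega t)$. The map $\hat r$ has norm and Lipschitz constant $O(1)$, and
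\begin{equation}\label{eq:steady}
\hat r(\theta)=r_*+X\chi(\theta)+\eta Y(\theta),\qquad Y(\theta)=Y_0(\chi(\theta))+O(\eta),
\end{equation}
where $Y(\theta)$ is the second integral in \eqref{eq:voc}. Let $W_\infty$ be the readout \eqref{eq:ridge} with the time averages replaced by the averages of $h\hat r^\top$ and $\hat r\hat r^\top$ over $\T^m$. With $\mu=\eta^2/\varepsilon$, the dual form of ridge regression is
\begin{equation}\label{eq:dual}
W_\infty=\int\alpha(\theta)\ip{\hat r(\theta)}{\cdot\,}\,d\theta,\qquad
W_\infty\hat r(\theta)+\mu\beta_0\alpha(\theta)=h(\theta),\qquad \alpha\in L^2(\T^m;\R^d).
\end{equation}

We now define the deterministic objects that describe this readout. Let $\mathcal K_1$ be the integral operator on $L^2(\T^m)$ with kernel $\kappa(\chi(\theta),\chi(\theta'))$. Let $\mathcal H$ be the span of the functions $e^{ik\cdot\theta}$ with $k\in K\cup\{0\}$, and let $P_\perp$ be the orthogonal projection onto $\mathcal H^\perp$. Put
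\[
\alpha_*=\sum_{l\in K}c_le^{il\cdot\theta},\qquad
\alpha_0=\alpha_*-(P_\perp\mathcal K_1P_\perp+\beta_0)^{-1}P_\perp\mathcal K_1\alpha_* .
\]
With $\rho_k$ the Fourier coefficients of $(\mathcal K_1+\beta_0)\alpha_0$, define
\begin{equation}\label{eq:Delta}
\Delta(z)=\int\alpha_0(\theta)\,\kappa(z,\chi(\theta))\,d\theta-\rho_0-\sum_{k\in K}\rho_kz_k .
\end{equation}

\begin{lemma}[Expansion of the readout]\label{lem:readout}
Write $W_\infty=W_0+W_1+\eta W_2$, where $W_2=\int\alpha(\theta)\ip{Y(\theta)}{\cdot\,}\,d\theta$. Then $\|W_1\|=O(\eta^2)$, $\|W_2\|=O(1)$, and
\begin{equation}\label{eq:exp}
W_1(r_*+Xz)+\eta^2W_2Y_0(z)=\mu\Delta(z)+O(\eta^3)
\end{equation}
in $C^1$ on bounded sets. As $\gamma\to\infty$, in $C^1$ on bounded sets,
\begin{equation}\label{eq:Dlim}
\Delta(z)\to\sum_{l\in K}h_l\big(F_l(z)-\beta_0z_l/C_l\big).
\end{equation}
\end{lemma}

\begin{proof}
The three terms in \eqref{eq:steady} are orthogonal in the limit by Lemma~\ref{lem:wide}. By Lemma~\ref{lem:kernel}, the second equation in \eqref{eq:dual} therefore reads
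\[
\big(\mathcal K_*+\mu(\mathcal K_1+\beta_0)+O(\eta^3)\big)\alpha=h,
\]
where $\mathcal K_*$ has kernel $\mathbb E\sigma_1^2/\varepsilon+\sum_{k,l}G_{lk}e^{ik\cdot\theta-il\cdot\theta'}$. This operator is positive definite on $\mathcal H$, vanishes on $\mathcal H^\perp$, and satisfies $\mathcal K_*\alpha_*=h$. Projecting onto $\mathcal H$ and $\mathcal H^\perp$ gives
\[
(I-P_\perp)\alpha=\alpha_*+O(\eta^2)\|\alpha\|_{L^2},\qquad
P_\perp(\mathcal K_1+\beta_0)\alpha=O(\eta)\|\alpha\|_{L^2}.
\]
Since $\mathcal K_1\succeq0$ and $\beta_0>0$, we obtain $\|\alpha\|_{L^2}=O(1)$ and $\alpha=\alpha_0+O(\eta)$. This bounds $W_2$. The operator $W_0+W_1=\int\alpha(\theta)\ip{r_*+X\chi(\theta)}{\cdot\,}\,d\theta$ depends only on $(I-P_\perp)\alpha=\alpha_*+O(\eta^2)$. Comparing with \eqref{eq:W0} gives $\|W_1\|=O(\eta^2)$.

By Lemma~\ref{lem:kernel}, $\eta^2W_2Y_0(z)$ equals $\mu$ times the integral in \eqref{eq:Delta}, up to $O(\eta^3)$ in $C^1$. To identify the affine part of \eqref{eq:exp}, we evaluate the readout on the training states. By orthogonality,
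\[
W_0\hat r(\theta)\simeq h(\theta),\qquad
\eta W_2\hat r(\theta)\simeq\eta^2W_2Y(\theta)=\mu(\mathcal K_1\alpha_0)(\theta)+O(\eta^3).
\]
Substituting these into \eqref{eq:dual} yields
\[
W_1\big(r_*+X\chi(\theta)\big)=-\mu\big((\mathcal K_1+\beta_0)\alpha_0\big)(\theta)+O(\eta^3)\quad\text{in }L^2 .
\]
Taking Fourier coefficients gives $W_1r_*=-\mu\rho_0+O(\eta^3)$ and $W_1v_k=-\mu\rho_k+O(\eta^3)$. This proves \eqref{eq:exp}.

As $\gamma\to\infty$, $\mathcal K_1$ converges in norm to convolution with $B(D(\theta))$, which preserves $\mathcal H$. Hence $\alpha_0\to\sum_lh_le^{il\cdot\theta}/C_l$, $\rho_0\to0$, and $\rho_k\to(B_k+\beta_0)h_k/C_k$ for $k\in K$. With \eqref{eq:nf}, this gives \eqref{eq:Dlim}.
\end{proof}

\subsection{Dynamics on the Dominant Manifold}

\begin{lemma}[Dominance and reduction]\label{lem:red}
For small $\eta$, the following hold w.h.p., simultaneously for all readouts with $\|\Wout-W_\infty\|\le\eta^3$.

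1) The closed loop is strictly $q$-dominant with rate $\lambda$. The untrained reservoir is strictly $0$-dominant with the same rate.

2) The closed loop has a $C^1$ invariant manifold $\mathcal M=\{r_*+Xz+\Psi(z):z\in\mathcal Z\}$, where $L\Psi=0$ and $\Psi=O(\eta)$ in $C^1$ on bounded sets. For every solution $r(t)$ there is a solution on $\mathcal M$ within distance $O(e^{-\lambda t})\operatorname{dist}(r(0),\mathcal M)$ of it for $t\ge0$.

3) On $\mathcal M$, with an error measured in $C^1$ on bounded sets,
\begin{equation}\label{eq:red}
\dot z_k=i\omega_kz_k+\eta^2\ell_k\Delta(z)+O(\eta^3).
\end{equation}
\end{lemma}

\begin{proof}
The closed loop is $\dot x=J_Tx+H(x)$, with
\begin{equation}\label{eq:H}
H(x)=\Win\big[(\Wout-W_0)(r_*+x)+W_0r_*\big]+\eta N(x).
\end{equation}
Since $W_0r_*\simeq0$, Lemma~\ref{lem:readout} gives $\|H(0)\|+\sup_x\|\partial H(x)\|=O(\eta)$.

1) Define $P$ by
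\[
x^\top Px=-|Lx|^2+\int_0^\infty e^{2\lambda t}\|e^{J_Tt}Qx\|^2dt .
\]
By Lemma~\ref{lem:lin}, this form has inertia $(q,0,n-q)$ and is $O(\|x\|^2)$. Its derivative along $\dot x=(J_T+\lambda I)x$ is $-2\lambda|Lx|^2-\|Qx\|^2\le-c\|x\|^2$, with $c>0$ independent of $n$ and $\eta$. Adding $\partial H$, evaluated at any point, to $J_T$ changes this derivative by $O(\eta)\|x\|^2$. This proves \eqref{eq:lmi}. For the untrained reservoir, use the form $\int_0^\infty e^{2\lambda t}\|e^{J_0t}x\|^2dt$.

2) Consider the Lyapunov--Perron equation on $t\le0$,
\[
x_z(t)=XR_{\omega t}z+\int_0^tXR_{\omega(t-s)}LH(x_z(s))\,ds+\int_{-\infty}^te^{J_T(t-s)}QH(x_z(s))\,ds .
\]
It is a contraction with constant $O(\eta)$ in the norm $\sup_{t\le0}e^{\lambda't}\|x(t)\|$, for every $\lambda'\in[\lambda/2,3\lambda/2]$. In this situation the invariant manifold and foliation theorems \cite{ChowLu1988,ChenHaleTan1997} state that $x_z(t)$ is $C^1$ in $z$, that the points $x_z(0)$ form an invariant manifold, and that every solution is tracked as in 2). The constants depend only on the bounds in Lemma~\ref{lem:lin} and on the Lipschitz constant of $H$. The equation and its derivative give, for bounded $z$ and $t\le0$,
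\begin{equation}\label{eq:back}
x_z(t)=XR_{\omega t}z+O(\eta)e^{\lambda|t|},\qquad
\partial_zx_z(t)=XR_{\omega t}+O(\eta)e^{\lambda|t|}.
\end{equation}
We set $\Psi(z)=x_z(0)-Xz$.

3) The backward orbit $x_z$ solves \eqref{eq:x} with the input $v=\Wout(r_*+x_z)$, and its derivatives in $z$ solve the variational equation. By \eqref{eq:back}, Lemma~\ref{lem:wide} applies to all of them at once, for bounded $z$ and all admissible readouts. By \eqref{eq:W0}, \eqref{eq:L}, and orthogonality,
\[
LN(x_z(0))\simeq0\quad\text{in }C^1 .
\]
In the limit, $W_2$ annihilates $r_*$ and the first integral in \eqref{eq:voc}. Hence, in $C^1$,
\[
W_2\big(r_*+x_z(0)\big)\simeq\eta W_2\int_0^\infty e^{J_0s}N(x_z(-s))\,ds=\eta W_2Y_0(z)+O(\eta^2).
\]
The last step uses \eqref{eq:powers} and \eqref{eq:back}. For the derivative it also uses \eqref{eq:lip}, on an interval $s\in[0,s_0]$ with $e^{-3\lambda s_0}\le\eta$. Finally, $W_1(r_*+x_z(0))=W_1(r_*+Xz)+O(\eta^3)$ in $C^1$.

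By \eqref{eq:exp}, the bracket in \eqref{eq:H} is therefore $\mu\Delta(z)+O(\eta^3)$ on $\mathcal M$. Since $\dot z_k=i\omega_kz_k+L_kH(x_z(0))$ and $\mu L_k\Win\simeq\eta^2\ell_k$, we obtain \eqref{eq:red}.
\end{proof}

We can now prove the main result, which is stated in the original time scale.

\begin{theorem}[Training creates a dominant manifold and an attractor]\label{thm:main}
Let Assumptions~\ref{ass:signal} and~\ref{ass:res} hold, let $a\ge a_0$ with $a_0$ as in Theorem~\ref{thm:amp}, and let $\delta>0$. Choose, in this order, $\beta_0>0$ small enough, $\gamma$ large enough, and $\eta>0$ small enough. Then there are $T_0,\delta_0>0$, independent of $n$, for which the following hold w.h.p. They hold for every $T\ge T_0$, for the training input $u$, and for every training input that stays within $\delta_0$ of $u$.

1) The untrained reservoir is strictly $0$-dominant, and the trained reservoir \eqref{eq:closed} is strictly $q$-dominant on $\R^n$, both with rate $\gamma(1-g)/4$.

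2) Every solution of \eqref{eq:closed} converges exponentially to a solution on a $q$-dimensional $C^1$ invariant manifold $\mathcal M$.

3) There is a $C^1$ embedding $\iota:\T^m\to\mathcal M$ whose image is invariant and normally hyperbolic. The solutions $\iota(\theta(t))$ on this torus satisfy, for all $t$,
\[
|\dot\theta-\nu|\le\delta,\qquad |\Wout\,\iota(\theta)-h(\theta)|\le\delta .
\]

4) The torus is exponentially attracting, and the solution started from $r(T)$ converges to it.

More generally, 1)--3) hold for every $a>0$ at which the matrix $A$ in \eqref{eq:A} has no eigenvalue on the imaginary axis. The number of unstable normal directions of the torus is then the number of eigenvalues of $A$ with positive real part, and 4) holds if and only if $A$ is Hurwitz.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:amp}, it suffices to prove the general statement. We work in rescaled time.

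\emph{Finite data.} By \eqref{eq:powers} and Gr\"onwall's inequality, the training trajectory satisfies $\|r(t)-\hat r(\omega t)\|=O(e^{-\lambda t}+\delta_0)$. The orbit $\omega t$ is equidistributed in $\T^m$, and $\hat r$ is bounded and Lipschitz uniformly in $n$. Hence, as $T\to\infty$ and $\delta_0\to0$, the operators $C_{ur}/n$ and $C_{rr}/n$ converge in norm to their torus averages, uniformly in $n$. Since $\beta/n=\mu\beta_0>0$, for each $\eta$ we can choose $T_0$ and $\delta_0$ so that
\begin{equation}\label{eq:finite}
\|\Wout-W_\infty\|\le\eta^3,\qquad \|r(T)-\hat r(\omega T)\|\le\eta .
\end{equation}
Lemma~\ref{lem:red} now gives 1) and 2).

\emph{The limiting maps.} Let $\Phi$ be the time-one map of \eqref{eq:nf}. By Lemma~\ref{lem:phase} and the hypothesis on $A$, the torus $\mathcal T$ is normally hyperbolic for $\Phi$, and its unstable directions are those of $A$. The same holds for $R_\vartheta\Phi$, because $R_\vartheta$ is an isometry that preserves $\mathcal T$ and commutes with $\Phi$. Fix a small $\delta_1>0$ and a compact neighborhood of $\mathcal T$. By the persistence theorem and compactness of $\T^m$, there is $\delta_2>0$ with the following property. Any diffeomorphism within $C^1$-distance $\delta_2$ of some $R_\vartheta\Phi$ on that neighborhood has a persistent torus $\tilde\chi(\T^m)$, with $\tilde\chi$ within $\delta_1$ of $\chi$ in $C^1$. If $A$ is Hurwitz, this torus attracts a neighborhood $\mathcal U$ of $\mathcal T$. Neither $\delta_2$ nor $\mathcal U$ depends on $\beta_0,\gamma,\eta$, or $n$.

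\emph{Averaging.} Let $F^\gamma_k=\ell_k\Delta$, and let $\bar F^\gamma(z)=\int R_{-\vartheta}F^\gamma(R_\vartheta z)\,d\vartheta$. By Lemma~\ref{lem:lin} and \eqref{eq:Dlim}, as $\gamma\to\infty$,
\[
F_k^\gamma(z)\to\sum_{l\in K}\frac{h_k^*h_l}{|h_k|^2}\big(F_l(z)-\beta_0z_l/C_l\big).
\]
The $l$th term is multiplied by $e^{il\cdot\vartheta}$ when $z$ is replaced by $R_\vartheta z$, so only $l=k$ survives the average. Thus $\bar F_k^\gamma\to F_k-\beta_0z_k/C_k$ in $C^1$ on bounded sets. Choose $\beta_0$ small and then $\gamma$ large, so that the time-one map $\bar\Phi$ of $\bar F^\gamma$ is within $\delta_2/2$ of $\Phi$.

In the variables $\zeta=R_{-\omega t}z$ and $\tau=\eta^2t$, equation \eqref{eq:red} becomes
\[
\frac{d\zeta}{d\tau}=R_{-\vartheta}F^\gamma(R_\vartheta\zeta)+O(\eta),\qquad\vartheta=\omega\tau/\eta^2,
\]
with an error measured in $C^1$. The main term is smooth in $(\vartheta,\zeta)$. By equidistribution, its time averages and those of its derivative converge uniformly on bounded sets to $\bar F^\gamma$ and $\partial\bar F^\gamma$. The first-order averaging theorem \cite[Ch.~4]{Sanders2007} states that, under such uniform convergence, solutions converge to those of the averaged system on bounded intervals of $\tau$. We apply it to the equation together with its variational equation, and absorb the $O(\eta)$ term by Gr\"onwall's inequality. For small $\eta$, the map $\zeta(0)\mapsto\zeta(1)$ is then within $\delta_2/2$ of $\bar\Phi$ in $C^1$. Hence the time-$\eta^{-2}$ map of \eqref{eq:red} is within $\delta_2$ of $R_{\omega/\eta^2}\Phi$, and it has a persistent torus $\tilde\chi(\T^m)$.

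\emph{The invariant torus.} The image of this torus under the flow for a short time is invariant under the same map and lies in the same neighborhood. By maximality, the torus is invariant under the flow. Define $\iota=r_*+X\tilde\chi+\Psi\circ\tilde\chi$. By 1) and 2), the directions normal to $\mathcal M$ contract at rate at least $\lambda$. By \eqref{eq:red}, the rates within $\mathcal M$ along the torus are $O(\eta^2)$. Thus $\iota(\T^m)$ is normally hyperbolic in $\R^n$, with the stated number of unstable directions.

On the torus, $\Wout\iota(\theta)=\sum_kh_k\tilde\chi_k(\theta)+O(\eta)$. Also, $\partial\tilde\chi_k\,\dot\theta=i\omega_k\tilde\chi_k+O(\eta^2)$, while $\partial\chi_k\,\omega=i\omega_k\chi_k$. With a constant $c$ that depends only on the signal, we get
\[
|\Wout\iota(\theta)-h(\theta)|\le c\delta_1+O(\eta),\qquad
\gamma|\dot\theta-\omega|\le c\delta_1+O(\eta^2).
\]
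Taking $\delta_1\le\delta/(2c)$ at the outset, and $\eta$ small, proves 3).

\emph{The forecast.} If $A$ is not Hurwitz, the torus has an unstable direction and 4) fails. Let $A$ be Hurwitz, so that the torus is exponentially attracting. By \eqref{eq:steady} and \eqref{eq:finite}, $r(T)=r_*+X\chi(\omega T)+O(\eta)$. By Lemma~\ref{lem:red}, the forecast is tracked by a solution on $\mathcal M$ whose initial coordinate is $\chi(\omega T)+O(\eta)$. This coordinate lies in $\mathcal U$ for small $\eta$, which proves 4).
\end{proof}

For a periodic signal and $\delta<|\nu|$, the attractor is a hyperbolic limit cycle. A continuous periodic or quasi-periodic waveform with infinitely many harmonics can be reproduced to any accuracy by training on a Fej\'er sum of the centered waveform. The theorem also certifies failure. At small input scale, the signal in the example of Section~\ref{sec:nf} is learned as an accurate cycle of saddle type, although the network is globally $8$-dominant.

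The closest earlier work is that of Hakim and Karma \cite{HakimKarma2026}. Using a perturbative expansion for weak feedback, they describe the learning of periodic patterns by a normal form for finitely many slow modes, with coefficients that become deterministic in wide networks. That viewpoint is theirs. Theorem~\ref{thm:main} gives a rigorous reduction in a different regime, in which the input may be large and resonances of all orders are retained. This is what allows stability to be proved for every signal in Assumption~\ref{ass:signal}. Earlier stability analyses treat learned fixed points \cite{Rivkind2017} or linear feedback networks \cite{Susman2021}. The kernel description of wide reservoirs goes back to \cite{Hermans2012}, and the computation of $B$ is that of random Fourier features \cite{Rahimi2007}.

Among rigorous nonlinear results, \cite{Hart2020} shows that specially structured reservoirs admit some readout that reproduces a structurally stable system, but does not obtain it by regression. The observer and internal-model approaches \cite{Bizyaeva2026,Saqib2026} show that an exact fit creates an invariant manifold, without establishing that it attracts. The forecast bound in \cite{Bizyaeva2026} accordingly grows exponentially in time. Reservoir designs that favor attracting slow manifolds are studied in \cite{Oishi2026a,Oishi2026b}. In Theorem~\ref{thm:main}, attraction is derived from the regression itself, for independent random weights and noise-free data.

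\subsection{Connection to the Koopman Operator}

The functions $e^{ik\cdot\theta}$ are the Koopman eigenfunctions of the flow $\dot\theta=\nu$ that generates the data. By \eqref{eq:steady}, the dominant coordinates $z_k=L_k(r-r_*)$ agree with them up to $O(\eta)$ on the training states. The linear part of the readout learns their eigenvalues, but lets the coordinates evolve independently. True eigenfunctions also obey multiplicative relations, and
\[
\mathcal T=\{z\in\mathcal Z:\ z_{k_0}\cdots z_{k_j}=1\text{ for every resonance }(k_0,\dots,k_j)\}.
\]
Each square in \eqref{eq:sos} is the linearized phase error of one of these relations. The nonlinear part of the readout thus enforces the product rule for Koopman eigenfunctions. Together with the stability of the amplitudes, this reduces the $q$ neutral modes of the linear theory to the $m$ dimensions of the attractor.

\section{Discussion}\label{sec:discussion}

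We have given conditions under which ridge regression makes a nonlinear random reservoir globally dominant and turns its training signal into an attractor. The phases lock at every input scale. The amplitudes are governed by an explicit matrix determined by the power spectrum, and a large input scale makes this matrix Hurwitz. For saturating activations, low-dimensional dominance with a constant storage matrix is limited to degree $d$, and training attains this degree.

The results have limits. The hyperparameter thresholds in Theorem~\ref{thm:main} depend on the signal, and we have not made them explicit. The attractor theorem uses the activations \eqref{eq:act} with small $\eta$. By Theorem~\ref{thm:sat}, a counterpart for $\tanh$ and scalar data would need a local or state-dependent storage matrix. Finally, our reduction requires data close to a signal with finitely many frequencies, and it does not cover chaotic attractors.

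\end{document}
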